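# Ill-Conditioned High-Dimensional Dynamic Covariance Models: The Price of an Unknown Sparsity Pattern and of Positive Definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance estimate that is to be inverted must be accurate in directions of small variance. We determine the best possible accuracy for a high-dimensional Gaussian covariance matrix that has $c_0$ nonzero entries per row, has condition number $\kappa$, and is Lipschitz in $d\ge0$ covariates. Up to logarithmic factors, consistent estimation of all portfolio variances in relative error, or of the minimum-variance portfolio, requires $(c_0\kappa)^{d+1}$ observations if the sparsity pattern is known and $(c_0\kappa)^{d+2}$ if it is not. An unknown pattern therefore costs as much as an additional covariate. In the static case it squares the sample size. The faster rate is attained in polynomial time by a sparse, positive definite estimator that can be fitted in the leaves of any honest forest. We also prove that, for sufficiently ill-conditioned matrices, no estimator can combine positive semidefiniteness, control of false discoveries, and the max-norm or Frobenius rate of thresholding. The loss of accuracy that Yu et al. (2025) incur in their positive definite correction is thus unavoidable.

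## 1 Introduction

Consider $n$ independent copies of a pair $(Y,U)$, with response $Y\in\mathbb R^p$ and covariates $U\in[0,1]^d$. The target is the sparse matrix $\Sigma(u)=\{\sigma_{jr}(u)\}=\operatorname{Cov}(Y\mid U=u)$, and $p\ge n$. Yu et al. (2025) estimate it by averaging over the leaves of an honest forest and thresholding. They then add a multiple of the identity to restore positive definiteness.

In their application the last step is decisive. The minimum-variance portfolio has an annualized standard deviation of 1681.68% without it and 6.15% with it. This points to the small eigenvalues, where their theory leaves two questions open. First, their bound for the inverse treats the smallest eigenvalue as a constant. How many observations are needed when it is small? Second, their max-norm and Frobenius rates deteriorate after the correction. Can a better correction avoid this?

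In this paper we answer both questions. Let $K=c_0\kappa$. Up to powers of $\log p$, the minimax rates are as follows, where the first column refers to the least favorable pattern.

| | Pattern known | Pattern unknown |
|---|---|---|
| Relative error, portfolio error, normalized error of the inverse | $(K^{d+1}/n)^{1/(d+2)}$ | $(K^{d+2}/n)^{1/(d+2)}$ |
| Sample size for consistency | $K^{d+1}$ | $K^{d+2}$ |
| Volatility error, with no lower bound on the eigenvalues | $c_0^{1/2}n^{-1/(2d+2)}$ | $c_0^{1/2}n^{-1/(2d+4)}$ |

We make three contributions. The first is an estimator attaining the left column. It also applies when the pattern is unknown but the nonzero entries are large enough to be detected. The second is a pair of matching lower bounds. In sparse estimation an unknown support of bounded size usually costs a logarithmic factor, but here it changes the exponent of $n$. The third is an impossibility theorem for positive semidefinite estimators. To our knowledge, all three results are new even for static covariance matrices.

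### 1.1 Related work

Thresholding was analyzed by Bickel and Levina (2008) and Rothman et al. (2009), and extended to one covariate by Chen and Leng (2016). Honest forests are studied by Wager and Athey (2018), and their uniform consistency by Yu et al. (2025) and Bladt and Lemvig (2026). Cai and Zhou (2012) found the static minimax rate in spectral norm, and Lee and Lee (2021) treated the minimum-variance portfolio. These rates do not track the condition number. Our lower bounds follow Cai and Zhou's combination of the methods of Le Cam and Assouad. The new ingredient is to perturb the Laplacian of an expander instead of the identity.

For a known pattern, Levina and Vershynin (2012) and Chen et al. (2012) bound the spectral error of the masked sample covariance matrix. Their bounds give relative consistency when $n\gg c_0\kappa^2$, up to logarithms. We reduce this to the optimal $c_0\kappa$. Likelihood methods for this model (Anderson, 1973; Chaudhuri et al., 2007; Zwiernik et al., 2017) are developed for $n\ge p$. Our update is Anderson's generalized least squares step. Halving a ridge to build a preconditioner is borrowed from spectral sparsification (Kapralov et al., 2014), and a related recursion is used in private estimation (Kamath et al., 2019).

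Guillot and Rajaratnam (2012) showed that zeroing entries can easily destroy positive definiteness. Rothman (2012) and Xue et al. (2012) proposed positive definite penalized estimators. Theorem 4 below limits what any such proposal can achieve.

### 1.2 Notation

Put $\ell=\log p$ and $[p]=\{1,\dots,p\}$. The spectral, entrywise maximum, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_{\max}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\preceq$ for the semidefinite order, $\operatorname{cond}(H)$ for the condition number, $\mathbf e_j$ for the coordinate vectors and $\mathbf 1$ for a vector of ones. Positive constants $c,C$ depend only on $d$ and the sparsity index $q$, and may change between occurrences.

A *pattern of degree $c_0$* is a symmetric set $G\subset[p]^2$ that contains the diagonal and has at most $c_0$ elements per row. The symmetric matrices vanishing outside $G$ form a linear space $V_G$. Diameters are measured in $\|\cdot\|_\infty$. For $d=0$ the covariate space is a single point.

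Section 2 describes the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Methodology

We assume that $Y$ has conditional mean zero and is scaled so that $\Sigma(u)\preceq I$.

Setting entries to zero is harmful even when the zeros are correct. Let $Y_1,Y_3$ be independent Gaussians and $Y_2=Y_1+Y_3$. The portfolio $(1,-1,1)^\top$ has variance zero, and the sample covariance matrix $S$ reproduces this exactly. After $S_{13}$ is replaced by its true value zero, the estimated variance is $-2S_{13}$. This is of order $n^{-1/2}$ and is negative half of the time.

We therefore impose the zeros in a metric that protects directions of small variance. For $H\succ0$, define

$$\|A\|_H=\|H^{-1/2}AH^{-1/2}\|_F,\qquad \Pi_H(S)=\operatorname*{arg\,min}_{A\in V_G}\|S-A\|_H .$$

This is a least squares problem in at most $c_0p$ unknowns. Masking is the case $H=I$. The ideal choice $H=\Sigma(u)$ is unavailable, and Algorithm 1 approaches it gradually.

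> **Algorithm 1. Estimation in one leaf**
>
> *Given:* a pattern $G$ of degree $c_0$, $N$ responses from a leaf of diameter $h$, and a large absolute constant $C_0$.
>
> 1. Put $\eta=C_0c_0(\ell^3/N+h)$. If $\eta\ge1$, return $I$. Otherwise put $J=\lfloor\log_2(1/\eta)\rfloor$.
> 2. Without looking at the responses, choose disjoint folds of sizes $N_j=\lfloor2^{j-J-1}N\rfloor$, $0\le j\le J$. Let $S_j$ be the average of $Y_iY_i^\top$ over fold $j$.
> 3. Put $H_0=I$. For $j=0,\dots,J$, compute $H_{j+1}=\Pi_{H_j}(S_j)+2^{-j-1}I$. If this matrix is not positive definite, return $I$.
> 4. Return $H_{J+1}$.

In an honest tree, the splits are chosen without the responses of an estimation sample $\mathcal J_2$. Given $B$ such trees, let $L_b(u)$ be the leaf of tree $b$ that contains $u$. We apply Algorithm 1 to the first $N$ points of $\mathcal J_2$ in $L_b(u)$, and let $\widehat\Sigma(u)$ be the average of the $B$ outputs. This matrix is always positive definite and belongs to $V_G$. Write $h(u)=B^{-1}\sum_b\operatorname{diam}L_b(u)$.

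One simple tree suffices for the minimax rates. The *grid tree of width $h_*\le1$* divides $[0,1]^d$ into $\lfloor1/h_*\rfloor^d$ equal cubes and uses all observations for estimation.

For an unknown pattern we use thresholding. Put

$$r_n=(\ell/n)^{1/(d+2)}.$$

Let $S(u)$ be the average of $Y_iY_i^\top$ over the leaf containing $u$ in the grid tree of width $r_n$. Obtain $T(u)$ by deleting the entries of absolute value at most $\lambda=Cr_n$, with $C$ large.

## 3 Theory

Let $0\le q<1$ and $8\le\kappa\le\infty$. Among the functions $\Sigma(\cdot)$ satisfying Condition (b) below and $\kappa^{-1}I\preceq\Sigma(u)\preceq I$ for all $u$, define

$$\mathcal U(q,c_0,\kappa)=\Big\{\Sigma:\sup_{u,j}\sum_r|\sigma_{jr}(u)|^q\le c_0\Big\},\qquad \mathcal U(G,\kappa)=\{\Sigma:\Sigma(u)\in V_G\text{ for all }u\},$$

with $0^0=0$. Both $c_0$ and $\kappa$ may depend on $n$.

### Regularity Conditions

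**(a)** The dimension $d\ge0$ is fixed, $U$ is uniform on $[0,1]^d$, and $Y\mid U\sim N(0,\Sigma(U))$.

**(b)** For all $u,u'$, $\|\Sigma(u)-\Sigma(u')\|_{\max}\le\|u-u'\|_\infty$.

**(c)** We have $n\ge C$, $r_n\le1/4$ and $p\ge\max\{n,n^{4/(d+2)}\}$. For $d\ge2$ the last requirement is just $p\ge n$.

**(d)** The forest is honest, $B\le p$, and every leaf contains at least $N$ points of $\mathcal J_2$.

Our first result requires no lower bound on the eigenvalues and no assumption on the splitting rule.

**Theorem 1 (Uniform consistency in every direction).** *Under Conditions (a)–(d), let $G$ have degree $c_0$ and let $\Sigma\in\mathcal U(G,\infty)$. With probability at least $1-1/p$, for all $u$ and all unit vectors $w$, the variance $v=w^\top\Sigma(u)w$ satisfies*

$$|w^\top\widehat\Sigma(u)w-v|\le C\Big\{\sqrt{\frac{c_0v}{N}}+v\sqrt{\frac{\ell^3}{N}}+\frac{c_0\ell^3}{N}+c_0h(u)\Big\}.\tag{1}$$

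The stochastic error shrinks with the variance being estimated. In a static model, a direction of zero variance receives estimated variance $O(c_0\ell^3/n)$, against the order $n^{-1/2}$ of masking.

To state the minimax results we use four losses:

$$\begin{aligned}\mathcal L_{\rm rel}&=\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_2,&\mathcal L_{\rm port}&=\Big(\frac{\widehat w^\top\Sigma\widehat w}{w_*^\top\Sigma w_*}-1\Big)^{1/2},\\ \mathcal L_{\rm inv}&=\kappa^{-1}\|\widehat\Omega-\Sigma^{-1}\|_2,&\mathcal L_{\rm vol}&=\sup_{\|w\|_2=1}\big|(w^\top\widehat\Sigma w)^{1/2}-(w^\top\Sigma w)^{1/2}\big|.\end{aligned}$$

Here $\Sigma=\Sigma(u)$, and $w_*=\Sigma^{-1}\mathbf 1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$ is the minimum-variance portfolio. The estimators are arbitrary, except that $\mathbf 1^\top\widehat w=1$ and that $\widehat\Sigma\succeq0$ in $\mathcal L_{\rm vol}$.

Let $\mathfrak R(\mathcal L,\mathcal U)$ be the infimum of all $x$ for which some estimator has $P(\sup_u\mathcal L\le x)\ge4/5$ throughout $\mathcal U$. Our upper bounds in fact hold with probability $1-C/p$, and our lower bounds hold at the single point $u=0$. In Theorems 2 and 3, $\mathcal L$ is any of $\mathcal L_{\rm rel}$, $\mathcal L_{\rm port}$ and $\mathcal L_{\rm inv}$.

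**Theorem 2 (Minimax rates for a known sparsity pattern).** *Assume Conditions (a)–(c). Put $K=c_0\kappa$ and $\rho_n=(K^{d+1}/n)^{1/(d+2)}$.*

*(i) Let $G$ be any pattern of degree $c_0$. If $\rho_n\ell^{3/(d+2)}\le c$, then*

$$\mathfrak R(\mathcal L,\mathcal U(G,\kappa))\le C\rho_n\ell^{3/(d+2)}.$$

*If $K\ge\ell^3$ and $\rho_n\le\ell^{-3}$, the bound improves to $C\rho_n$. Moreover,*

$$\mathfrak R(\mathcal L_{\rm vol},\mathcal U(G,\infty))\le Cc_0^{1/2}(\ell^3/n)^{1/(2d+2)}.$$

*These bounds are attained by Algorithm 1 on a grid tree.*

*(ii) Let $64\le c_0\le n^{1/(d+1)}$ and $K\le8n^{1/(d+1)}$. There are patterns $G,G'$ of degree $c_0$ with*

$$\mathfrak R(\mathcal L,\mathcal U(G,\kappa))\ge c\rho_n,\qquad \mathfrak R(\mathcal L_{\rm vol},\mathcal U(G',\infty))\ge c\,c_0^{1/2}n^{-1/(2d+2)}.$$

*(iii) If every nonzero off-diagonal entry of every $\Sigma(u)$ exceeds $2\lambda$ in absolute value, the bounds in (i) are attained without knowledge of $G$.*

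The condition in (iii) is of the kind that Chen and Leng (2016) and Yu et al. (2025) use for pattern recovery. The next theorem shows that it cannot simply be dropped. Put

$$\Delta_n=c_0r_n^{1-q}.$$

**Theorem 3 (Minimax rates for an unknown sparsity pattern).** *Assume Conditions (a)–(c), $c_0\ge64$ and $\Delta_n\le1$. If $\kappa\Delta_n\le c$, then*

$$\mathfrak R(\mathcal L,\mathcal U(q,c_0,\kappa))\asymp\kappa\Delta_n,$$

*and the lower bound holds whenever $\kappa\Delta_n\le8$. Moreover,*

$$\mathfrak R(\mathcal L_{\rm vol},\mathcal U(q,c_0,\infty))\asymp\Delta_n^{1/2}.$$

*The upper bounds are attained by $T(u)+C\Delta_nI$.*

In particular, the minimax spectral error of the inverse is $\kappa^2\Delta_n$. Since the classes grow with $\kappa$, a portfolio with asymptotically minimal variance can be found if and only if $\kappa\Delta_n\to0$.

For a static matrix with bounded $c_0$ and $q=0$, this allows condition numbers up to about $\sqrt n$. A known pattern allows them up to about $n$. The gap is caused by entries that are too small to locate but together change the variance of diversified portfolios.

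We turn to positive definiteness. A *false discovery* is an off-diagonal entry that is nonzero in the estimate and zero in $\Sigma(u)$. For an estimator $\widetilde\Sigma$, consider

$$\mathcal L_{\max}=\|\widetilde\Sigma(u)-\Sigma(u)\|_{\max},\qquad\mathcal L_F=p^{-1}\|\widetilde\Sigma(u)-\Sigma(u)\|_F^2 .$$

We call $(r_n,\ c_0r_n^{2-q})$ the *thresholding rates* for this pair of losses.

**Theorem 4 (The price of positive definiteness).** *Assume Conditions (a)–(c).*

*(i) Let $c_0\ge C$, $\Delta_n\le1$, $\kappa\Delta_n\ge C$ and $0<\alpha\le1$. For every positive semidefinite estimator $\widetilde\Sigma$ there is $\Sigma\in\mathcal U(q,c_0,\kappa)$ such that the following holds at $u=0$ with probability at least $1-C\alpha^{-2/3}p^{-1/24}$. Either more than a fraction $1-\alpha$ of the nonzero entries of $\widetilde\Sigma(0)$ are false discoveries, or*

$$\mathcal L_{\max}\ge c\alpha\,c_0r_n^{1-q}\qquad\text{and}\qquad\mathcal L_F\ge c\alpha\,c_0^2r_n^{2-2q}.\tag{2}$$

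*(ii) For any $c_0,\kappa$ and $\Sigma\in\mathcal U(q,c_0,\kappa)$, the following hold uniformly in $u$ with probability at least $1-C/p$.*

- *$T(u)$ has no false discoveries and attains the thresholding rates. It is positive definite if $\kappa\Delta_n\le c$.*
- *A positive semidefinite estimator defined by a convex program attains the thresholding rates.*
- *$T(u)+C\Delta_nI$ is positive definite, has no false discoveries, and satisfies $\mathcal L_{\max}\le C\Delta_n$ and $\mathcal L_F\le C\Delta_n^2$.*

The rates in (2) exceed the thresholding rates by the factor $c_0r_n^{-q}$. When this factor diverges, there is a transition at $\kappa\Delta_n\asymp1$. Below it, positive semidefiniteness, absence of false discoveries and the thresholding rates are compatible. Above it, any two can be had but not all three, even if 99% of the discoveries may be false.

With $r_n$ replaced by their entrywise rate, the rates in (2) are exactly those that Yu et al. (2025) obtain for their modified estimator. The deterioration they report is therefore inherent in the problem.

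## 4 Conclusion

We have determined how the condition number enters the estimation of sparse dynamic covariance matrices. If the pattern is known or detectable, recursively weighted least squares improves on thresholding by a polynomial factor. Otherwise, thresholding with a diagonal correction is minimax optimal, and its loss of entrywise accuracy cannot be removed without many false discoveries.

Our upper bounds assume Gaussian responses with known conditional mean, whereas the lower bounds extend to every larger model. Theorem 2 leaves a logarithmic gap for volatility, and for the other losses outside the range $K\ge\ell^3$, $\rho_n\le\ell^{-3}$. We have not studied splitting rules or calibrated the constants numerically.

## Appendix A. Proof of Theorem 1

For $H\succ0$, let $A_1,\dots,A_D$ be a $\|\cdot\|_H$-orthonormal basis of $V_G$. The matrices $F_a=H^{-1/2}A_aH^{-1/2}$ are then orthonormal in Frobenius norm. The following lemma is the source of the linear dependence on the condition number.

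**Lemma 1.** *We have $\sum_aF_a^2\preceq c_0\|H\|_2H^{-1}\preceq c_0\operatorname{cond}(H)I$.*

*Proof.* Let $Z_i=\operatorname{span}\{H^{-1/2}\mathbf e_j:(i,j)\in G\}$, so that $\dim Z_i\le c_0$. Let $\mathcal W$ be the space of matrices whose $i$-th row lies in $Z_i$ for every $i$, with the Frobenius norm. The map

$$\Phi(b)=\sum_ab_aA_aH^{-1/2}=H^{1/2}\sum_ab_aF_a$$

sends $\mathbb R^D$ into $\mathcal W$ by the first expression. Its operator norm is at most $\|H\|_2^{1/2}$ by the second.

Fix $x$, put $y=H^{-1/2}x$, and define $\Psi(W)=W^\top y$ on $\mathcal W$. An orthonormal basis of $\mathcal W$ consists of the matrices $\mathbf e_iz^\top$, with $z$ running through an orthonormal basis of $Z_i$. The squared Hilbert–Schmidt norm of $\Psi$ is therefore $\sum_iy_i^2\dim Z_i\le c_0\|y\|_2^2$. Since $\Psi\Phi(\mathbf e_a)=F_ax$,

$$\sum_a\|F_ax\|_2^2=\|\Psi\Phi\|_{\rm HS}^2\le c_0\|H\|_2\,x^\top H^{-1}x.\qquad\square$$

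Write $\|\xi\|_{(s)}=(E|\xi|^s)^{1/s}$ with $s=6\ell$. We use two facts.

First, if centered Gaussian vectors satisfy $\operatorname{Cov}(g)\preceq\operatorname{Cov}(g')$, then $Ef(g)\le Ef(g')$ for convex $f$, by Jensen's inequality. We call this *Gaussian comparison*.

Second, let $X$ be a centered Gaussian matrix with at most $p^2$ rows and columns. Put $\sigma(X)^2=\max(\|EXX^\top\|_2,\|EX^\top X\|_2)$, and let $v(X)^2$ be the spectral norm of the covariance matrix of its entries. Bandeira et al. (2023, Corollary 2.2 and Lemma 2.5) give $E\|X\|_2\le C\{\sigma(X)+v(X)\ell^{3/2}\}$. The norm is a $v(X)$-Lipschitz function of a standard Gaussian vector, so concentration yields

$$\big\|\,\|X\|_2\big\|_{(s)}\le C\{\sigma(X)+v(X)\ell^{3/2}\}.\tag{3}$$

**Lemma 2.** *Let $Y_i\sim N(0,\Sigma_i)$, $i\in[M]$, be independent, with $\Sigma_i\in V_G$ and $\Sigma_i\preceq2H$. Suppose that $c_0\operatorname{cond}(H)\ell^3\le M\le p$ and $H\preceq2\Gamma$. Let $S$ and $\bar\Sigma$ be the averages of the $Y_iY_i^\top$ and the $\Sigma_i$. With probability at least $1-p^{-6}$,*

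$$\|\Gamma^{-1/2}\{\Pi_H(S)-\bar\Sigma\}\Gamma^{-1/2}\|_2\le C\sqrt{\frac{c_0\operatorname{cond}(\Gamma)+\ell^3}{M}},$$

*where $C$ is absolute.*

*Proof.* Define a norm on $\mathbb R^D$ by $f(x)=\|\Gamma^{-1/2}(\sum_ax_aA_a)\Gamma^{-1/2}\|_2$. Put $\xi_i=H^{-1/2}Y_i$. Since $\bar\Sigma\in V_G$, the left side is $f(X)$, where

$$X_a=M^{-1}\sum_i(\xi_i^\top F_a\xi_i-E\xi_i^\top F_a\xi_i).$$

We decouple, as in Levina and Vershynin (2012). For an independent copy $X'$, Jensen's inequality gives $\|f(X)\|_{(s)}\le\|f(X-X')\|_{(s)}$, and

$$X_a-X_a'=M^{-1}\sum_i(\xi_i+\xi_i')^\top F_a(\xi_i-\xi_i').$$

The vectors $\xi_i\pm\xi_i'$ are independent, with covariance at most $4I$. By Gaussian comparison, applied twice, we may replace them by $2g_i$ and $2g_i'$ with $g_i,g_i'$ independent and standard.

Let $W$ be the $Mp\times D$ matrix whose column $a$ stacks $F_ag_1,\dots,F_ag_M$. Given the $g_i$, the resulting vector is Gaussian with covariance $16M^{-2}W^\top W$. Another comparison gives

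$$\|f(X)\|_{(s)}\le\frac4M\big\|\,\|W\|_2\big\|_{(s)}\,\|f(g)\|_{(s)},\qquad g\sim N(0,I_D).\tag{4}$$

We have $EW^\top W=MI$, $EWW^\top=I_M\otimes\sum_aF_a^2$ and $v(W)^2=\|\sum_aF_a^2\|_2$. By Lemma 1, (3) and the assumption on $M$, the first norm on the right of (4) is at most $C\sqrt M$.

Next, $H\preceq2\Gamma$ implies $\|A\|_\Gamma\le2\|A\|_H$. In a $\|\cdot\|_\Gamma$-orthonormal basis $(A_a')$ of $V_G$, the coordinates of $\sum_ag_aA_a$ thus have covariance at most $4I$. Put $X^*=\sum_ag_a\Gamma^{-1/2}A_a'\Gamma^{-1/2}$. Then $v(X^*)=1$, and $\sigma(X^*)^2\le c_0\operatorname{cond}(\Gamma)$ by Lemma 1. Hence

$$\|f(g)\|_{(s)}\le2\big\|\,\|X^*\|_2\big\|_{(s)}\le C\sqrt{c_0\operatorname{cond}(\Gamma)+\ell^3}.$$

Insert both bounds in (4) and apply Markov's inequality. $\square$

*Proof of Theorem 1.* Fix a tree and condition on it and on all covariates. By honesty, the responses in $\mathcal J_2$ remain independent $N(0,\Sigma(U_i))$. Fix a leaf of diameter $h$. If $\eta\ge1$, the error is at most $1\le\eta$, so assume $\eta<1$.

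Let $\Sigma_*$ be the covariance at one point of the leaf, and put $\Gamma_j=\Sigma_*+2^{-j}I$. Any two covariance matrices in the leaf differ by at most $c_0h\le\eta/C_0$ in spectral norm. Also,

$$\eta\le2^{-J}<2\eta,\qquad N_j\ge2^{j-J-2}N\ge C_0c_0\ell^32^j/4,\qquad\operatorname{cond}(\Gamma_j)\le2^{j+1}.$$

We show by induction that, outside the exceptional events of Lemma 2,

$$\tfrac12\Gamma_j\preceq H_j\preceq\tfrac32\Gamma_j,\qquad0\le j\le J+1.\tag{5}$$

This holds for $j=0$ because $0\preceq\Sigma_*\preceq I$. Suppose it holds for some $j\le J$, and condition on the earlier folds. Then $\Sigma(U_i)\preceq\Gamma_j\preceq2H_j$ and $\operatorname{cond}(H_j)\le6\cdot2^j$. For $C_0\ge24$, Lemma 2 applies to fold $j$ with $H=H_j$ and $\Gamma=\Gamma_j$. Adding the bias,

$$\|\Gamma_j^{-1/2}\{\Pi_{H_j}(S_j)-\Sigma_*\}\Gamma_j^{-1/2}\|_2\le CC_0^{-1/2}+C_0^{-1}\le\tfrac14$$

for large $C_0$. Since $H_{j+1}-\Gamma_{j+1}=\Pi_{H_j}(S_j)-\Sigma_*$ and $\Gamma_j\preceq2\Gamma_{j+1}$, (5) follows for $j+1$.

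Now apply Lemma 2 to the last fold, with $H=H_J$ and each of $\Gamma=\Gamma_0,\dots,\Gamma_J$. For a unit vector $w$, put $x=\max(w^\top\Sigma_*w,2^{-J})$ and choose $0\le j\le J$ with $2^{-j}\le x\le2^{1-j}$. Let $\bar\Sigma_J$ be the conditional mean of $S_J$. Since $N_J\ge N/4$,

$$|w^\top\{\Pi_{H_J}(S_J)-\bar\Sigma_J\}w|\le C\sqrt{\frac{c_02^j+\ell^3}N}\;w^\top\Gamma_jw\le C\Big\{\sqrt{\frac{c_0x}N}+x\sqrt{\frac{\ell^3}N}\Big\}.$$

For $u$ in the leaf we have $x\le v+3\eta$. The bias and the final ridge each contribute at most $\eta$. Since $c_0/N\le\eta$ and $\ell^3\le N$, this proves (1) for the leaf, with $h$ in place of $h(u)$.

Lemma 2 is used at most $2(J+1)\le2p$ times per leaf, and there are at most $nB\le p^2$ leaves. Take a union bound and average over the trees. $\square$

## Appendix B. Proofs of the upper bounds in Theorems 2–4

**Relations between the losses.** Suppose $\mathcal L_{\rm rel}\le x\le1/2$. Then $\|\widehat\Sigma^{-1}-\Sigma^{-1}\|_2\le2\kappa x$. Put $A=\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}$ and $y=\Sigma^{-1/2}\mathbf 1$. The plug-in portfolio has variance ratio $\|Ay\|_2^2\|y\|_2^2/(y^\top Ay)^2$. This is at most $(1-x^2)^{-1}$ by Kantorovich's inequality; compare Donoho and Ghorbani (2018). Thus

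$$\mathcal L_{\rm rel}\le x\le\tfrac12\quad\Longrightarrow\quad\mathcal L_{\rm port}\le2x,\quad\mathcal L_{\rm inv}\le2x.\tag{6}$$

**Grid trees.** If $nh_*^d\ge16\ell$, Chernoff's bound shows that, with probability at least $1-1/p$, every leaf contains at least $N=\lceil nh_*^d/2\rceil$ points. All diameters are at most $2h_*$.

*Proof of Theorem 2(i).* Theorem 1 was proved conditionally on the covariates, so it applies on this event. Dividing (1) by $v\ge1/\kappa$ gives

$$\mathcal L_{\rm rel}\le C\big\{\sqrt{(K+\ell^3)/N}+K\ell^3/N+Kh_*\big\}.$$

The choice $h_*=\{\ell^3/(nK)\}^{1/(d+2)}$ gives $Kh_*=\rho_n\ell^{3/(d+2)}$ and $K\ell^3/N\le2(Kh_*)^2$, which proves the first bound. The choice $h_*=(nK)^{-1/(d+2)}$ gives $Kh_*=\rho_n$ and $K/N\le2\rho_n^2$, which proves the second. Now apply (6).

For nonnegative numbers, $|y^2-x^2|\le ax+b^2$ implies $|y-x|\le a+b$. Since $v\le1$, (1) yields $\mathcal L_{\rm vol}\le C\{c_0(\ell^3/N+h_*)\}^{1/2}$. Take $h_*=(\ell^3/n)^{1/(d+1)}$. If this exceeds one, the bound holds for the output $I$. $\square$

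**Thresholding.** For $h_*=r_n$ we have $nh_*^d=\ell/r_n^2\ge16\ell$. Bernstein's inequality and Condition (b) give $\sup_u\|S(u)-\Sigma(u)\|_{\max}\le\lambda/2$ with probability at least $1-2/p$. Considering retained and deleted entries separately, we obtain on this event

$$|T_{jr}(u)-\sigma_{jr}(u)|\le\tfrac32\min\{|\sigma_{jr}(u)|,\lambda\},\qquad\sum_r|T_{jr}(u)-\sigma_{jr}(u)|\le\Delta':=\tfrac32c_0\lambda^{1-q}.\tag{7}$$

*Proof of Theorem 2(iii).* By continuity, the off-diagonal support of $\Sigma(u)$ does not depend on $u$. By (7) it equals that of $T(0)$. Run Algorithm 1 with this support and the diagonal. On the event (7), the output coincides with the one that uses the true pattern. $\square$

*Proof of the upper bounds in Theorem 3 and of Theorem 4(ii).* By (7), $T(u)$ has no false discoveries, spectral error at most $\Delta'$, max-norm error at most $3\lambda/2$, and $\mathcal L_F\le3\lambda\Delta'/2$. It is positive definite if $\kappa\Delta'<1$.

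The matrix $T(u)+2\Delta'I$ is positive definite and has spectral error at most $3\Delta'$. For it, $\mathcal L_{\rm rel}\le3\kappa\Delta'$, $\mathcal L_{\rm vol}\le(3\Delta')^{1/2}$, $\mathcal L_{\max}\le3\Delta'$ and $\mathcal L_F\le9\Delta'^2$. The other two losses follow from (6).

Finally, choose $A\succeq0$ such that $A-T(u)$ has max norm at most $3\lambda/2$ and absolute row sums at most $\Delta'$, or return $I$ if there is none. On the event (7), $\Sigma(u)$ is feasible. By the triangle inequality, every feasible $A$ attains the thresholding rates. $\square$

## Appendix C. Proofs of the lower bounds in Theorems 2 and 3

### C.1 Tools

**Expanders.** There is an absolute $\gamma>0$ such that, for every $m\ge5$, some 4-regular graph on $m$ vertices has a scaled Laplacian $\Lambda_m=(4I-\text{adjacency matrix})/16$ with

$$\Lambda_m\mathbf 1=0,\qquad\gamma(I-\mathbf 1\mathbf 1^\top/m)\preceq\Lambda_m\preceq I/2 .$$

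For large $m$, a random 4-regular graph has second eigenvalue at most $2\sqrt3+0.1$ with high probability (Friedman, 2008). For the remaining $m$, any connected 4-regular graph will do.

**Likelihood ratios.** Let $\mathsf L_D$ be the density of $N(0,\Sigma+D)$ with respect to $N(0,\Sigma)$. Put $X=\Sigma^{-1/2}D\Sigma^{-1/2}$, and define $X'$ from $D'$ likewise. If $\|X\|_2,\|X'\|_2\le1/4$, Gaussian integration under $N(0,\Sigma)$ gives

$$E\mathsf L_D\mathsf L_{D'}=\det(I-XX')^{-1/2},\qquad E\mathsf L_D\log\mathsf L_D\le\|X\|_F^2,\tag{8}$$

$$E\mathsf L_D^3=\det(I+X)^{-1}\det(I-2X)^{-1/2}\le\exp(C\|X\|_F^2).\tag{9}$$

**A random graph.** Partition $[p]$ into $\mathcal A$ and $\mathcal B$ with $p/16\le|\mathcal A|\le p/8$. For an integer $k\le p/2$, take disjoint sets $\mathcal B_1,\dots,\mathcal B_k\subset\mathcal B$ of size $\lfloor p/(2k)\rfloor\ge p/(4k)$. Give each of their vertices $k$ slots. Independently for each $l$, choose a uniform injection of $\mathcal A$ into the slots of $\mathcal B_l$.

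The edge $e=(i,l)$ joins $i(e)=i$ to the owner $j(e)\in\mathcal B_l$ of its slot. The graph is simple. Vertices of $\mathcal A$ have degree $k$, and all others have degree at most $k$. At least $p/8$ slots of each $\mathcal B_l$ are always free. Hence, given the slots of any other edges,

$$P\{j(e)=j\}\le8k/p,\qquad j\in\mathcal B_l.\tag{10}$$

Let $\mathcal E$ be the $mk$ edges leaving $m$ given vertices of $\mathcal A$. Let $f:\mathcal B\to[0,b]$ with $b\ge1$, and let $0\le\tau\le\ell/(8b)$. By convexity, $\exp(\tau f)\le1+p^{1/8}f$. Expose the edges of $\mathcal E$ one at a time, noting that $m$ of them enter each $\mathcal B_l$. Given all other edges, (10) yields

$$E\exp\Big\{\tau\sum_{e\in\mathcal E}f(j(e))\Big\}\le\exp\Big\{8mk\,p^{-7/8}\sum_{j\in\mathcal B}f(j)\Big\}.\tag{11}$$

For an edge weight $t$, put $D_e=t(\mathbf e_{i(e)}\mathbf e_{j(e)}^\top+\mathbf e_{j(e)}\mathbf e_{i(e)}^\top)$.

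### C.2 The least favorable family

With a small constant $c_1$, choose

$$\begin{aligned}&t=c_1(nK)^{-1/(d+2)},&&k=\lfloor c_0\rfloor-5&&\text{for Theorem 2,}\\&t=c_1r_n,&&k=\lfloor c_0t^{-q}/2\rfloor&&\text{for Theorem 3.}\end{aligned}$$

Put $\epsilon=2/\kappa$, $m=\lceil\kappa\rceil$ and $\beta=kt/\epsilon$. Then $\beta\asymp\rho_n$ in the first case and $\beta\asymp\kappa\Delta_n$ in the second. In both, $\beta\le1/10$ for small $c_1$, and so $mk\le1/t$.

In both cases we also have $k\kappa^2\le p$. In the first, this follows from $k\kappa^2\le K^2/c_0\le n^{2/(d+1)}$ and Condition (c). In the second, Condition (c) gives $r_n\ge p^{-1/4}$, whence

$$\kappa\le mk\le1/t\le Cp^{1/4}.\tag{12}$$

Let $\mathcal A$ consist of $R=\lfloor p/(8m)\rfloor$ blocks $\mathcal A_1,\dots,\mathcal A_R$ of size $m$, and define

$$\Sigma_0=\operatorname{diag}(\Lambda_m,\dots,\Lambda_m,\Lambda_{|\mathcal B|})+\epsilon I,\qquad\Omega_0=\Sigma_0^{-1}.$$

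Since $\Sigma_0$ is strictly diagonally dominant with nonpositive off-diagonal entries, $\Omega_0$ has nonnegative entries. Its row sums equal $1/\epsilon$. On a block of size $m'\ge m$,

$$\Omega_0\preceq\gamma^{-1}I+(\epsilon m')^{-1}\mathbf 1\mathbf 1^\top.\tag{13}$$

The diagonal of $\Omega_0$ is therefore bounded by $\gamma^{-1}+1/2$, although $\|\Omega_0\|_2=\kappa/2$. This is why ill-conditioning does not make a single edge easier to detect.

For Theorem 3 we use the random graph. For Theorem 2 we use a fixed graph: list $\mathcal A$ block by block, and join its $i$-th vertex to vertex $i\bmod|\mathcal B_l|$ of each $\mathcal B_l$. Degrees are again at most $k$. Since $|\mathcal B_l|\ge m$, the edges leaving one block of this fixed graph have distinct endpoints in $\mathcal B$.

Let $\mathcal E_a$ be the edges leaving $\mathcal A_a$. For $\theta$ uniform on $\{0,1\}^R$ and independent of the graph, put

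$$E_\theta=\sum_a\theta_a\sum_{e\in\mathcal E_a}D_e,\qquad\Sigma(u)=\Sigma_0+\psi(u)E_\theta,\qquad\psi(u)=(1-\|u\|_\infty/t)_+ .$$

The function $\psi$ is positive on a set of volume $t^d$, and Condition (b) holds. Since $\|E_\theta\|_2\le kt\le\epsilon/10$, the spectrum lies in $[1/\kappa,1]$. For Theorem 2, all these matrices share a pattern of degree $k+5\le c_0$. For Theorem 3, $\sum_r|\sigma_{jr}(u)|^q\le5+kt^q\le c_0$.

**Lemma 3.** *Fix $a$, and condition on the other bits of $\theta$ and on the edges outside $\mathcal E_a$. The laws of the sample given $\theta_a=0$ and given $\theta_a=1$ are within total variation distance $1/4$.*

*Proof.* Let $E'$ be $E_\theta$ with $\theta_a=0$, and put $\Omega=\Omega(u)=(\Sigma_0+\psi(u)E')^{-1}\preceq2\Omega_0$. Setting $\theta_a=1$ adds $\psi D$ to the covariance, where $D=\sum_{e\in\mathcal E_a}D_e$. The matrix $X=\psi\Omega^{1/2}D\Omega^{1/2}$ has spectral norm at most $2\beta\le1/5$.

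*Fixed graph.* By (13), the principal submatrix of $\Omega_0$ on the $mk$ distinct endpoints has norm at most $\gamma^{-1}+mk/(\epsilon|\mathcal B|)\le\gamma^{-1}+2$. Therefore

$$\|X\|_F^2\le4\|\Omega_0^{1/2}D\Omega_0^{1/2}\|_F^2\le Ct^2\sum_{e\in\mathcal E_a}(\Omega_0)_{i(e)i(e)}\le Ct^2mk .$$

By (8), the Kullback–Leibler divergence for the sample is at most $Cnt^{d+2}K=Cc_1^{d+2}$, with $C$ independent of $c_1$. Pinsker's inequality gives the claim.

*Random graph.* Define

$$Q=(\Sigma_0-E')^{-1}=\sum_{i\ge0}(\Omega_0E')^i\Omega_0 .$$

Both $E'$ and $\Omega_0$ have nonnegative entries, and $\Omega_0E'$ has row sums at most $\beta$. Comparing Neumann series gives $|\Omega_{jr}(u)|\le Q_{jr}$ for all $u$. The row sums of $Q$ are at most $\kappa$. Since $0\prec Q\preceq2\Omega_0$, its entries are at most $C_1=2/\gamma+1$.

For a placement of $\mathcal E_a$, put $\phi(j)=\sum_{e\in\mathcal E_a}Q_{j(e)j}$. Call the placement *good* if $\phi\le16C_1$ on $\mathcal B$. Apply (11) to column $j$ of $Q$, with $b=C_1$ and $\tau=\ell/(8C_1)$. By (12), the right side is at most 2 for large $n$. Markov's inequality and a union bound show that the placement is good with probability at least $1-2/p$.

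Consider a good placement $j(\cdot)$ and an arbitrary placement $j'(\cdot)$, with matrices $X$ and $X'$. The matrix $\Omega$ is block diagonal with respect to $\mathcal A_a$ and its complement. Hence $X=W+W^\top$, where

$$W=\psi t\sum_{e\in\mathcal E_a}\Omega^{1/2}\mathbf e_{i(e)}\mathbf e_{j(e)}^\top\Omega^{1/2}$$

occupies an off-diagonal block. It follows that $\det(I-XX')=\det(I-WW'^\top)^2$. Expanding $WW'^\top$ into rank-one terms gives

$$\|WW'^\top\|_*\le C_1t^2Z,\qquad Z=\sum_{e\in\mathcal E_a}\phi(j'(e)).$$

The eigenvalues of $WW'^\top$ have modulus at most $1/25$, and their moduli sum to at most the nuclear norm. By (8), the two likelihood ratios at a given $u$ have inner product at most $\exp(2C_1t^2Z)$. The inner product is one where $\psi=0$.

Goodness gives $t^2Z\le16C_1mkt^2\le16C_1$. After integrating over the covariates, the inner product for the whole sample is thus at most

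$$(1+C_2t^{d+2}Z)^n\le\exp(C_2c_1^{d+2}\ell Z),$$

with $C_2$ absolute. Choose $c_1$ so that $C_2c_1^{d+2}\le1/(128C_1)$. Average over $j'$ using (11) with $f=\phi$, $b=16C_1$ and $\sum_j\phi(j)\le mk\kappa$. By (12), the result is at most

$$\exp\{8(mk)^2\kappa p^{-7/8}\}\le\exp(Cp^{-1/8}).$$

The mixture over good placements therefore has $\chi^2$ divergence at most $(1-2/p)^{-1}\exp(Cp^{-1/8})-1$ from the law given $\theta_a=0$. It is within total variation distance $2/p$ of the full mixture. This proves the claim for large $n$. $\square$

### C.3 From testing to estimation

By Lemma 3, any estimate of $\theta$ errs in each bit with probability at least $3/8$. It therefore makes at least $R/8$ errors with probability at least $2/7$.

Let $z=\epsilon\Sigma(0)^{-1}\mathbf 1$. Then $z=\mathbf 1-\Omega_0E_\theta z$, so $\|z-\mathbf 1\|_\infty\le\beta/(1-\beta)\le0.2$. The indicator of each block is an eigenvector of $\Omega_0$ with eigenvalue $1/\epsilon$. Hence the average of $z$ over $\mathcal A_a$ is

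$$1-\frac1{\epsilon m}\sum_{i\in\mathcal A_a}(E_\theta z)_i .$$

This equals 1 if $\theta_a=0$, and is at most $1-0.8\beta$ if $\theta_a=1$. Since $\mathbf 1^\top E_\theta\mathbf 1\le pkt/4$, the same argument shows that the overall average $\bar z$ lies in $[1-0.3\beta,1]$.

Consequently, both $z$ and $pw_*=z/\bar z$ have block average at least 1 when $\theta_a=0$, and at most $1-\beta/2$ when $\theta_a=1$. Given an estimate of either vector, guess $\theta_a$ by comparing its block average with $1-\beta/4$. Each wrong guess implies a squared error of at least $m\beta^2/16$ on that block. With probability at least $2/7$, the total squared error is therefore at least $c\beta^2p$.

Now

$$\mathcal L_{\rm inv}\ge\frac{\|\epsilon\widehat\Omega\mathbf 1-z\|_2}{2\sqrt p},\qquad\mathcal L_{\rm port}^2=\frac{p\bar z}{\epsilon}(\widehat w-w_*)^\top\Sigma(0)(\widehat w-w_*)\ge\frac{\|p\widehat w-pw_*\|_2^2}{4p}.$$

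Each of these losses is thus at least $c\beta$ with probability at least $2/7>1/5$ under the prior, and hence under some member of the class. By (6), the minimax bound $c\beta$ also holds for $\mathcal L_{\rm rel}$.

Finally, $\mathcal L_{\rm vol}\le x\kappa^{-1/2}$ with $x\le1$ implies $\mathcal L_{\rm rel}\le3x$. Choose $\kappa=8n^{1/(d+1)}/c_0$ for Theorem 2 and $\kappa=8/\Delta_n$ for Theorem 3. Then $\beta\ge c$, so the minimax volatility error is at least $c\kappa^{-1/2}$, as claimed. $\square$

## Appendix D. Proof of Theorem 4(i)

We construct a matrix that is positive definite only because of entries that cannot be located.

**Construction.** With a small constant $c_1$, put

$$t=c_1r_n,\qquad k=\lfloor2^{-d-1}c_0t^{-q}\rfloor,\qquad\delta=kt/32,\qquad h=(d+1)t .$$

Then $\delta\asymp\Delta_n$, $kt\le\gamma/36$ and $k\le1/t\le Cp^{1/4}$. Taking $c_0$ large ensures $k\ge576$.

For $\nu\in h\mathbb Z^d$, let $\psi_\nu(u)=\prod_{i=1}^d(1-|u_i-\nu_i|/h)_+$. These functions sum to one, and at most $2^d$ are nonzero at any point. For each $\nu$, draw an independent copy of the random graph of Section C.1, and let $E_\nu$ be the sum of its matrices $D_e$. Define

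$$\Sigma(u)=\Lambda_p-\delta I+E(u),\qquad E(u)=\sum_\nu\psi_\nu(u)E_\nu .$$

Each entry of $E(u)$ interpolates values in $\{0,t\}$ multilinearly. Its partial derivatives are at most $t/h$ in absolute value, so Condition (b) holds. Also $\sum_r|\sigma_{jr}(u)|^q\le5+2^dkt^q\le c_0$ and $\Sigma(u)\preceq I$.

We have $\|E(u)\|_2\le kt$ and $\mathbf 1^\top E(u)\mathbf 1\ge pkt/8$. For $x=a\mathbf 1/\sqrt p+y$ with $y\perp\mathbf 1$,

$$x^\top E(u)x\ge kt\,(a^2/8-2|a|\|y\|_2-\|y\|_2^2)\ge kt\,(a^2/16-17\|y\|_2^2).$$

Hence $x^\top\Sigma(u)x\ge\delta a^2+\gamma\|y\|_2^2/2$. This gives $\Sigma(u)\succeq\delta I$, so $\Sigma\in\mathcal U(q,c_0,\kappa)$ when $\kappa\Delta_n\ge C$. It also bounds the diagonal of $\Sigma(u)^{-1}$ by $2/\gamma+1/(\delta p)\le2/\gamma+1$.

**Few edges can be found.** Note that $E(0)=E_0$. Let $\mathcal S$ be the support of $\widetilde\Sigma(0)$. Call an edge $e=(i,l)$ of $E_0$ *found* if $(i,j(e))\in\mathcal S$. Call it *crowded* if row $i$ of $\mathcal S$ has more than $k/\alpha$ entries in $\mathcal B_l$.

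Fix $e$ and condition on all other edges of all the graphs. Let $P_0$ be the law of the sample when $D_e$ is deleted from $E_0$. It does not depend on $j(e)$. If the sample were drawn from $P_0$, then by (10) the edge would be found and not crowded with probability at most $8k^2/(\alpha p)$.

The bound on the diagonal gives $\|\Sigma(u)^{-1/2}D_e\Sigma(u)^{-1/2}\|_F\le Ct$ with $C$ absolute. For small $c_1$, the covariance under $P_0$ is therefore at least $\Sigma(u)/2$, and (9) applies with $\|X\|_F\le Ct$. The function $\psi_0$ is supported on a part of the cube of volume at most $h^d$. So the likelihood ratio of the sample satisfies

$$E_{P_0}\mathsf L^3\le(1+Ch^dt^2)^n\le\exp(Cc_1^{d+2}\ell)\le p^{1/8}.$$

By Hölder's inequality, the actual probability that $e$ is found and not crowded is at most $p^{1/24}\{8k^2/(\alpha p)\}^{2/3}$. There are at most $kp$ edges. By Markov's inequality, at most $p$ edges are found and not crowded, except with probability

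$$C\alpha^{-2/3}k^{7/3}p^{1/24-2/3}\le C\alpha^{-2/3}p^{-1/24}.$$

This probability is an average over the prior, so the same bound holds for some fixed $\Sigma$. We work outside the exceptional event.

**Positive semidefiniteness forces large errors.** Suppose that at least a fraction $\alpha$ of the entries in $\mathcal S$ are not false discoveries. The support of $\Sigma(0)$ has at most $5p+kp/4\le kp$ entries, so $|\mathcal S|\le kp/\alpha$. Hence at most $p$ edges are crowded, and at most $2p$ are found.

Let $\mathcal S^+$ be the union of $\mathcal S$ and the support of $\Lambda_p$. It contains at most $4p+5p=9p$ positions at which $\Lambda_p$ or $E_0$ is nonzero. Using the fraction $\alpha$ again gives $|\mathcal S|\le9p/\alpha$ and $|\mathcal S^+|\le14p/\alpha$. Moreover,

$$\sum_{(j,r)\in\mathcal S^+}\sigma_{jr}(0)\le-\delta p+9pt\le-\frac{\delta p}2,\qquad\sum_{(j,r)\in\mathcal S^+}\widetilde\sigma_{jr}(0)=\mathbf 1^\top\widetilde\Sigma(0)\mathbf 1\ge0 .$$

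The errors on $\mathcal S^+$ therefore sum to at least $\delta p/2$. It follows that $\mathcal L_{\max}\ge\alpha\delta/28$ and, by the Cauchy–Schwarz inequality, that $\mathcal L_F\ge\alpha\delta^2/56$. Since $\delta\asymp\Delta_n$, this is (2). $\square$
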